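# Joint Affine Invariance Forces Either Two-Feature Universality or a Bounded Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Schur's lemma derives the universality of a neural network from a joint symmetry of data and parameters, but only after infinitely many features have been added together. When each feature is itself a deep network, the conclusion concerns an infinite ensemble. We determine what joint affine invariance implies when the number of features is bounded. For every real-analytic architecture with this symmetry in all input dimensions, exactly one of two things happens. Either differences of *two* features approximate every smooth function in every dimension, or every feature is locally an equilibrium network with a bounded number of hidden units, into which the data enter through polynomials of bounded degree. In the second case, uniform approximation of the single function $e^{x_1}+\dots+e^{x_n}$ requires at least a constant times $n$ features. Hence, if any bounded number of features is universal, then two are. One feature does not suffice in general. The main step is a rigidity theorem in the uniform norm for higher-order analogues of the homogeneous Monge–Ampère equation.

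## 1. Introduction

A network that begins with an affine layer can absorb an affine change of its input into its parameters. Sonoda et al. (2023) isolated this property as *joint invariance* of a feature map $\phi(x,\xi)$. Under irreducibility and boundedness assumptions, they used Schur's lemma to invert the integral network $\int\gamma(\xi)\phi(x,\xi)\,d\xi$ up to a scalar. Sonoda et al. (2025) extended the method to features of any depth. Because Schur's lemma is linear, it represents a target by a superposition of infinitely many deep networks. It does not say whether a few would do.

In this study we answer that question for all analytic architectures with joint affine invariance. The features may be deep, recurrent, implicit or frozen. We prove that (1) two features are universal unless the whole architecture has a *bottleneck* of bounded size, (2) a bottleneck defeats every bounded number of features, even in the uniform norm, and (3) a rank computed from the derivatives of the features decides which case occurs.

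**Remark.** It is essential to consider all input dimensions together. In one fixed dimension, a fixed number of neurons can be universal for a suitable analytic activation (Maiorov and Pinkus, 1999).

For an unbounded number of neurons, Leshno et al. (1993) showed that polynomial activations are the only obstruction to universality, and Mhaskar (1996) obtained rates by differentiating in the parameters. For a bounded number of features, the results known to us concern particular models. Calafiore et al. (2020) treat differences of two log-sum-exp networks. Petrov et al. (2024) and Hsu and Lai (2026) treat prompted transformers with designed and random weights, respectively. Yarotsky (2023) finds obstructions for certain formulas of fixed size. The theorem below gives a necessary and sufficient condition for arbitrary analytic features.

The closest precedent is algebraic. Kazhdan and Ziegler (2020) proved that a class of complex forms of fixed degree, closed under linear substitutions, either contains all forms or has bounded strength. Bik et al. (2022) extended this to polynomial functors. Starr (2006) and Beheshti and Riedl (2021) obtained effective results on linear sections and linear subspaces of hypersurfaces. The positive half of our theorem combines a dimension count in their spirit with the linearization used in lazy training (Chizat et al., 2019).

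These algebraic theorems constrain one Taylor coefficient at one point. We need two further things. First, the pointwise constraints must be integrated to a description of the function. For the Hessian this is the classical theory of developable hypersurfaces (Hartman and Nirenberg, 1959; Griffiths and Harris, 1979), and we carry it out in every order. Second, the obstruction must survive uniform limits, where derivatives are uncontrolled. This is not automatic, since the solutions of one algebraic differential equation can be uniformly dense (Rubel, 1981), even the analytic ones (Boshernitzan, 1986).

## 2. Preliminaries

We describe the class of architectures, and then introduce the rank and its basic properties.

**Notation.** *Analytic* means real-analytic. Varieties are complex unless stated otherwise. We write $B^n$ for the closed unit ball of $\mathbb R^n$, and
$$E_n(x):=e^{x_1}+\dots+e^{x_n}.$$
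Density in $C^\infty(B^n)$ means density in $C^k(B^n)$ for every $k\ge0$.

### 2.1. Joint Affine Invariant Architectures

**Definition 1 (Architecture).** An *architecture* is a sequence of maps $\phi_n:\mathbb R^n\times\Xi_n\to\mathbb R$, $n\ge1$, where the affine group $\mathrm{Aff}(n)$ acts on the nonempty set $\Xi_n$. The functions $\phi_n(\cdot,\xi)$ are its *features*. We require:

1. $\phi_n(g\cdot x,g\cdot\xi)=\phi_n(x,\xi)$ for all $g\in\mathrm{Aff}(n)$.
2. Every feature is analytic.
3. Appending a dummy variable to a feature, or setting its last variable to zero when $n\ge2$, gives a feature.

An *$M$-feature network* on $\mathbb R^n$ is a function $\sum_{i=1}^M\gamma_i\phi_n(\cdot,\xi_i)$ with $\gamma_i\in\mathbb R$.

If $f$ is a feature on $\mathbb R^N$, then $f(Ax+b)$ is a feature on $\mathbb R^n$ for all $A\in\mathbb R^{N\times n}$ and $b\in\mathbb R^N$. Indeed, append $n$ dummy variables, substitute the invertible map $(x,w)\mapsto(Ax+b+w,x)$, and set $w=0$.

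Conversely, any family of analytic functions $f:\mathbb R^{N_f}\to\mathbb R$ *generates* an architecture. Put $\phi_n(x,(f,A,b))=f(Ax+b)$, and let $x\mapsto Lx+t$ act by
$$(f,A,b)\mapsto(f,\ AL^{-1},\ b-AL^{-1}t).$$
Thus the definition covers every analytic model with an unrestricted affine input layer.

### 2.2. Rank of an Analytic Function

**Definition 2 (Rank).** Let $f$ be analytic on a connected open set $\Omega\subset\mathbb R^N$. For $d\ge1$ and $v\in\mathbb C^N$, put
$$G_d(x,v):=(v\cdot\nabla)^d\,\nabla f(x),\qquad Z_d(x):=\{v\in\mathbb C^N: G_d(x,v)=0\},$$
$$\rho_d(f):=\max_{x\in\Omega}\operatorname{codim}Z_d(x).$$

The number $\rho_1(f)$ is the generic rank of the Hessian. In general, the cone $Z_d(x)$ is the singular locus of the Taylor term of degree $d+1$, and its codimension is known as the Birch rank of that term.

**Lemma 3 (Subadditivity).** If $g(x)=\sum_i\gamma_if_i(A_ix+b_i)$, then $\rho_d(g)\le\sum_i\rho_d(f_i)$.

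*Proof.* By the chain rule, the cone of $g$ at $x$ contains the preimage, under $v\mapsto(A_iv)_i$, of the product of the cones of the $f_i$ at $A_ix+b_i$. Every component of a cone contains $0$. Hence, by the affine dimension theorem, taking a linear preimage does not increase its codimension. ∎

**Lemma 4 (Generic Points).** Put $\rho=\rho_d(f)$. There are analytic vector fields $Y_1,\dots,Y_q$ on $\Omega$ and a dense open set of points $x_0\in\Omega$, called *generic*, with the following properties. The function $f$ and the fields $Y_i$ extend holomorphically to a ball $U\subset\mathbb C^N$ centered at $x_0$, and:

1. For $x\in U$, the cone $Z_d(x)$ has codimension $\rho$, and the $Y_i(x)$ form a basis of its linear span.
2. For $x\in U$, every vector in $Z_d(x)$ is the value at $x$ of a local holomorphic section $y\mapsto v(y)\in Z_d(y)$.
3. There are arbitrarily small $v_0\in Z_d(x_0)$ such that, near $(x_0,v_0)$, the set $\{(x,v):v\in Z_d(x)\}$ is the zero set of a holomorphic map $\Gamma$ to $\mathbb C^\rho$ with $\partial_v\Gamma$ surjective.

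*Proof.* Let $T$ be the Zariski closure of the set of tensors $\nabla^{d+1}f(x)$, $x\in\Omega$. It is defined over $\mathbb R$, and it is irreducible because analytic functions on $\Omega$ form a domain. Put
$$\mathcal Z=\{(F,v)\in T\times\mathbb C^N:F[v,\dots,v,\cdot\,]=0\}.$$
The fibers over $T$ are cones, so their dimension is upper semicontinuous. Its generic value is therefore $N-\rho$.

Partition $\mathcal Z$ into finitely many smooth irreducible locally closed pieces. Take one piece to be open in $\mathcal Z$ and dense in a component of maximal dimension among those dominating $T$. By generic smoothness (Hartshorne, 1977, III.10.7), there is a smooth dense Zariski open set $T_0\subset T$ over which each piece is empty or maps by a surjective submersion. Over $T_0$, the pieces provide local sections through every point. The distinguished piece provides the equations in (3), and scaling $v$ makes $v_0$ small.

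The map sending $F$ to the span of its fiber has a constructible graph. After shrinking $T_0$, it is therefore a morphism to a Grassmannian. It commutes with complex conjugation, so the reduced echelon basis of the span consists of rational functions with real coefficients. Clear denominators and remove their zeros from $T_0$.

Finally, pull everything back by $x\mapsto\nabla^{d+1}f(x)$. The preimage of $T_0$ is dense and open in $\Omega$, and the local holomorphic extensions take values in $T$ by the identity theorem. ∎

**Lemma 5 (Lines).** Let $U$ be as above, $x\in U$ and $v\in Z_d(x)$. On $\{t\in\mathbb C:x+tv\in U\}$, the map $\nabla f(x+tv)$ is polynomial of degree less than $d$, the function $f(x+tv)$ is polynomial of degree at most $d$, and $v\in Z_d(x+tv)$. Moreover, $\rho_{d+1}(f)\le\rho_d(f)$.

*Proof.* Extend $v$ to a local section $v(y)$. Suppose that $G_j(y,v(y))\equiv0$, as holds for $j=d$. Then $\nabla^{j+1}f(y)[v(y),\dots,v(y)]\equiv0$. Differentiation in a direction $w$ gives
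$$0=w\cdot G_{j+1}(y,v(y))+(j+1)\,\partial_wv(y)\cdot G_j(y,v(y))=w\cdot G_{j+1}(y,v(y)).$$
By induction, $G_j(x,v)=0$ for all $j\ge d$. These vectors are the derivatives of $t\mapsto\nabla f(x+tv)$ at $0$, which proves the first three assertions. We also obtain $Z_d(x)\subset Z_{d+1}(x)$ on a dense open set, which proves the last. ∎

## 3. Main Results

We first define the obstruction. It is an equilibrium network in the sense of Bai et al. (2019), with few hidden units and arbitrary analytic interactions among them.

**Definition 6 (Bottleneck).** Let $r,D\ge1$. An analytic function $f$ has an *$(r,D)$-bottleneck* if, on some nonempty open set, it is the first coordinate of an analytic map $u(x)\in\mathbb R^s$, $s\le r$, satisfying
$$Q(x,u(x))=0,\qquad\det\partial_uQ(x,u(x))\ne0,\qquad Q(x,u)=\sum_{|\alpha|\le D}q_\alpha(u)\,x^\alpha .$$
Here the $q_\alpha$ are analytic $\mathbb R^s$-valued maps defined near the values of $u$.

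The number of input variables is unrestricted.

**Theorem 7 (Dichotomy).** Every architecture satisfies exactly one of the following.

**(I)** For every $d$, the ranks $\rho_d(f)$ of its features are unbounded. In this case, for every $n$, the two-feature networks
$$\gamma\,\big(f(Ax+b')-f(Ax+b)\big)$$
are dense in $C^\infty(B^n)$.

**(II)** There are $r,D$ such that every feature has an $(r,D)$-bottleneck. In this case:

- (a) If $2rDM<n$, then $E_n$ is not a uniform limit on $B^n$ of $M$-feature networks.
- (b) If $n>r$, then for no finite $M$ are the $M$-feature networks dense in $C^\infty(B^n)$.

**Corollary 8.** Suppose that, for infinitely many $n$, the function $E_n$ is a uniform limit on $B^n$ of $M_n$-feature networks, where $M_n/n\to0$. Then two-feature networks are dense in $C^\infty(B^n)$ for every $n$.

The corollary follows because its hypothesis contradicts (II)(a). In particular, universality with any fixed number of features implies universality with two.

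The dichotomy rests on three theorems about a single function.

**Theorem 9 (Two-Feature Reconstruction).** Let $f$ be analytic on $\mathbb R^N$ with $\rho_d(f)\ge\binom{n+d}{n}$. For almost every $(A,b)\in\mathbb R^{N\times n}\times\mathbb R^N$, there are vectors $w_\alpha\in\mathbb R^N$, $|\alpha|\le d$, with the following property. For a polynomial $h(x)=\sum_{|\alpha|\le d}h_\alpha x^\alpha$, put
$$R_\varepsilon[h]:=\sum_{|\alpha|\le d}\varepsilon^{2d+1-|\alpha|}h_\alpha w_\alpha .$$
Then, as $\varepsilon\to0$,
$$\frac{f(\varepsilon Ax+b+R_\varepsilon[h])-f(\varepsilon Ax+b)}{\varepsilon^{2d+1}}=h(x)+O(\varepsilon)\quad\text{in every }C^k(B^n).\tag{1}$$

Like a ridgelet transform, $R_\varepsilon$ is a linear rule that assigns parameters to a target. Here the target enters only through one bias vector.

**Theorem 10 (Uniform Rigidity).** For all $n,d\ge1$ there is $\delta(n,d)>0$ such that every function $g$, analytic on a connected neighborhood of $B^n$ and with $\rho_d(g)<n$, satisfies
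$$\sup_{B^n}|g-E_n|\ge\delta(n,d).$$

The hypothesis is a single differential equation: the discriminant of the Taylor term of degree $d+1$ vanishes. For $d=1$ it reads $\det\nabla^2g=0$. No bound on the derivatives of $g$ is assumed.

**Theorem 11 (Normal Form).** If $f$ has an $(r,D)$-bottleneck, then $\rho_D(f)\le2rD$. Conversely, if $\rho_d(f)\le c$, then $f$ has a $(2c+1,\,d^{2c+1})$-bottleneck.

Theorems 10 and 11 are proved in Appendices A and B.

*Proof of Theorem 9.* Put $K=\binom{n+d}{n}$. For almost every $b$, we have $\nabla f(b)\ne0$ and, by Lemma 5,
$$\operatorname{codim}Z_j(b)=\rho_j(f)\ge K\qquad(1\le j\le d).$$
Fix such a $b$. For $A\in\mathbb C^{N\times n}$ with columns $a_1,\dots,a_n$, put
$$g_\alpha(A):=\partial_x^\alpha\big[(\nabla f)(b+Ax)\big]_{x=0}\in\mathbb C^N,\qquad|\alpha|\le d.$$
These are polynomials in $A$ with real coefficients. We claim that the $K$ vectors $g_\alpha(A)$ are linearly independent for some $A$.

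For a nonzero operator $t=\sum_{|\alpha|\le d} t_\alpha\partial^\alpha$, let $W_t=\{A:\sum t_\alpha g_\alpha(A)=0\}$. If $t$ has order $0$, then $W_t$ is empty. Suppose it has order $j\ge1$. A linear change of $x$, which preserves $\dim W_t$, makes the coefficient of $\partial_1^j$ equal to $1$. For fixed $a_2,\dots,a_n$, the equations of $W_t$ then read
$$G_j(b,a_1)+(\text{terms of lower degree in }a_1)=0 .$$
The points at infinity of the solution set lie in the projectivization of $Z_j(b)$, so this set has dimension at most $N-K$. Hence $\dim W_t\le Nn-K$.

As $[t]$ ranges over $\mathbb P^{K-1}$, the union of the $W_t$ has dimension at most $Nn-1$. This proves the claim. A nonzero minor shows that independence holds for almost every real $A$.

For such an $A$, choose $w_\beta\in\mathbb R^N$ with $g_\alpha(A)\cdot w_\beta=\alpha!\,\delta_{\alpha\beta}$. By Taylor's theorem,
$$w_\beta\cdot\nabla f(b+\varepsilon Ax)=\varepsilon^{|\beta|}x^\beta+O(\varepsilon^{d+1})$$
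in every $C^k(B^n)$. The part of the numerator of (1) that is linear in $R_\varepsilon[h]$ is thus $\varepsilon^{2d+1}h+O(\varepsilon^{2d+2})$. The remainder is $O(|R_\varepsilon[h]|^2)=O(\varepsilon^{2d+2})$. ∎

*Proof of Theorem 7.* By Theorem 11, the features have a common bottleneck size if and only if $\rho_d$ is bounded on them for some $d$. So exactly one case occurs. In case (I), Theorem 9 approximates every polynomial, and polynomials are dense in $C^k(B^n)$.

In case (II), Lemma 3 and Theorem 11 give $\rho_D(g)\le2rDM$ for every $M$-feature network $g$. Theorem 10 then gives (a).

For (b) we count Taylor coefficients, as in Hilbert's argument on analytic superpositions. Let $f$ be a scalar multiple of a feature on $\mathbb R^n$. It also has an $(r,D)$-bottleneck. Take $x_0$ in the open set of Definition 6, and translate $x_0$ and $u(x_0)$ to the origin. By implicit differentiation, the $k$-jet of $f$ at $x_0$ is a universal rational function of $f(x_0)$ and the $k$-jets of the $q_\alpha$. Hence it lies in a real algebraic set $J_k$, independent of $f$ and $x_0$, with
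$$\dim J_k\le1+r\tbinom{n+D}{n}(k+1)^r .$$
By the identity theorem, the $k$-jet of $f$ at every point lies in $J_k$.

The $k$-jets at $0$ of $M$-feature networks therefore lie in an algebraic set of dimension at most $M\dim J_k$. If $n>r$ and $k$ is large, this is less than $\binom{n+k}{n}$. A polynomial whose jet lies outside that closed set is not a $C^k$ limit of such networks. ∎

## 4. Examples

### 4.1. Frozen Deep Networks

**Example 12.** Let $f:\mathbb R^N\to\mathbb R$ be a fully-connected network with any positive number of hidden layers of width $N$, and with an analytic nonpolynomial activation $\sigma$. For almost all weights and biases, $\rho_d(f)=N$ for every $d$.

Indeed, the discriminant of $\nabla^{d+1}f(y)$ is analytic in $y$ and the parameters, so one example for each $d$ suffices. Diagonal weights give $f(y)=\sum_is(y_i)$, where $s$ is obtained from $\sigma$ by repeating the operation $s\mapsto\sigma(\beta+ws)$. If $\sigma'(\beta)\neq0$ and $w\ne0$ is small, this operation preserves $s^{(d+1)}\not\equiv0$. The equations $s^{(d+1)}(y_i)v_i^d=0$ then give $Z_d(y)=\{0\}$ at generic $y$.

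By Theorem 9 and Jackson's theorem, two copies of this frozen network approximate any $h\in C^k(B^n)$, $k\ge1$, within $C_{n,k}N^{-k/n}\|h\|_{C^k}$.

### 4.2. Convex Features

**Example 13.** Let $f_N(y)=\log\sum_{i=1}^Ne^{y_i}$. If $y$ is generic and $v\in Z_d(y)$, then Lemma 5 shows that
$$\frac{\partial_if_N}{\partial_jf_N}(y+tv)=e^{y_i-y_j}e^{t(v_i-v_j)}$$
is rational in $t$. Hence all $v_i$ are equal, and $\rho_d(f_N)=N-1$.

The architecture generated by the $f_N$ is therefore of type (I), in agreement with Calafiore et al. (2020). All its features are convex, so every one-feature network is convex or concave. **The number two in Theorem 7 is optimal.**

### 4.3. Architectures with a Bottleneck

**Example 14.** Each of the following has an $(r,D)$-bottleneck, in any input dimension.

- A feedforward network with $r$ units including a linear output unit, arbitrary analytic activations, and inputs that are polynomials of degree at most $D$. Take the pre-activations as $u$, so that $\partial_uQ$ is triangular.
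- A quotient $p/q$ of polynomials of degree at most $D$. Take $Q=uq(x)-p(x)$.
- A nondegenerate critical value, over $w\in\mathbb R^{r-1}$, of an analytic energy $H(x,w)$ of degree at most $D$ in $x$. Take $Q=(u_1-H,\partial_wH)$.

The features $e^{a\cdot x+b}$ have a $(1,1)$-bottleneck, with $Q=\log u-a\cdot x-b$, and $n$ of them sum to $E_n$. **The linear order in (II)(a) and Corollary 8 is therefore optimal.**

## 5. Discussion

With infinitely many features, irreducibility turns joint symmetry into universality. With boundedly many, the corresponding condition for the affine group is unbounded rank. When this condition fails, the symmetry determines the local form of every feature, however that feature was originally implemented.

The result has three limitations. First, analyticity cannot simply be dropped: ReLU networks are universal although they are affine near almost every point. Second, the output weights in (1) grow as the error decreases, so the theorem concerns expressivity and gives no guarantee of numerical stability. Third, in case (II) we exclude every finite number of features in $C^\infty$, but only a number below a constant times $n$ in the uniform norm. We do not know whether (II)(b) also holds in the uniform norm for large $n$.

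## Appendix A. Proof of Uniform Rigidity

Lemma 5 supplies lines on which $g$ is polynomial. These lines are complex, so uniform convergence on a real ball gives no control along them. We use them to construct real algebraic curves in the graph of $g$, and then show that one such curve has a connected piece of definite size.

### A.1. Preliminaries

We use the mod 2 degree and the following three published results.

**Fact A** (van der Put and Singer, 2003, Lemma 1.12). Finitely many elements of a differential field of characteristic zero are linearly dependent over its constants if and only if their Wronskian vanishes.

**Fact B** (Hironaka's principalization; Bierstone and Milman, 1997, Theorem 1.10). Let $\Omega'\Subset\Omega$ be open balls in $\mathbb R^n$, and let $\mathcal I$ be a nonzero ideal generated by finitely many analytic functions on $\Omega$. There are an analytic $n$-manifold $X$ and a proper analytic map $\pi:X\to\Omega'$ such that the pullback of $\mathcal I$ is locally principal. Moreover, $\pi$ is an isomorphism over a dense open set whose preimage is dense.

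**Fact C** (Bierstone and Milman, 1988; Hardt, 1976). The image of a compact semianalytic set under an analytic map of rank at most $n-1$ is subanalytic of dimension at most $n-1$, and is triangulable. In particular, each of its open covers has a finite open refinement in which no point lies in more than $n$ sets.

The next lemma is a local version of the multiplicity estimates along chains of curves of Nadel (1991) and Hwang and Kebekus (2005). The chains are constructed as in Krener (1974).

**Lemma 15.** Let $X_1,\dots,X_q$ be holomorphic vector fields on a connected complex $p$-manifold, whose iterated brackets span every tangent space. Let $\psi$ be holomorphic with $X_i^{m+1}\psi=0$ for all $i$. If $\psi$ vanishes to order greater than $pm$ at a point $x$, then $\psi=0$.

*Proof.* In coordinates $(t,s)$ with $X_i=\partial_t$, we have $\psi=\sum_{j\le m}\psi_j(s)t^j$. If $\psi$ vanishes to order at least $\nu$ at $(0,s_0)$, then every $\psi_j$ vanishes to order at least $\nu-m$ at $s_0$. So the order drops by at most $m$ along a short trajectory.

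Start with $\Sigma_0=\{x\}$. Suppose that $\psi$ has order greater than $(p-k)m$ along a $k$-dimensional submanifold $\Sigma_k$, with $k<p$. Some $X_i$ fails to be tangent to $\Sigma_k$ somewhere, since otherwise all brackets would be tangent. Flowing a small piece of $\Sigma_k$ along $X_i$ gives a submanifold $\Sigma_{k+1}$ along which the order exceeds $(p-k-1)m$. Finally, $\psi$ vanishes on the open set $\Sigma_p$. ∎

### A.2. Proof of Theorem 10

Let $g$ be analytic on an open ball $\Omega\supset B^n$, with $\rho_d(g)<n$. Put
$$z=(z_1,\dots,z_{n+1}):=(x_1,\dots,x_n,g(x)),\qquad\ell:=(n+1)(nd)^n .$$

**Step 1: A real vector field with algebraic trajectories.** Take the fields $Y_1,\dots,Y_q$ of Lemma 4 for $g$. We have $q\ge1$ because $Z_d(x)\ne\{0\}$. Let $p$ be the largest dimension spanned at a point by these fields and their iterated brackets. Choose a generic point $x_0$ and $p$ of these fields or brackets that are independent there. Near $x_0$ they span an involutive holomorphic distribution of rank $p$.

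After renumbering, $x_1,\dots,x_p$ are coordinates on its local leaves. By Cramer's rule, a combination $V$ of the $p$ chosen fields, with coefficients analytic on all of $\Omega$, satisfies
$$Vx_2=\dots=Vx_p=0,\qquad Vx_1(x_0)\ne0 .$$

Fix a real point $a$ near $x_0$, and let $\Lambda$ be a small complex leaf through $a$. Choose $v_1,\dots,v_q\in Z_d(a)$ forming a basis of the span of $Z_d(a)$. Extend $v_i$ to a section $v_i(y)$ on a hyperplane through $a$ transverse to $v_i$, and define a holomorphic field near $a$ by
$$X_i(y+tv_i(y)):=v_i(y).$$
By Lemma 5, $X_i$ takes values in $Z_d$. The $X_i$ and the $Y_i$ are thus frames of the same subbundle near $a$. Hence the $X_i$ are tangent to $\Lambda$, and their iterated brackets span its tangent spaces.

The trajectories of $X_i$ are straight lines, along which every $z_j$ is polynomial of degree at most $d$. So $X_i^{d\ell+1}P(z)=0$ for every polynomial $P$ of degree at most $\ell$. By Lemma 15, the function $P(z)|_\Lambda$ is determined by its jet of order $pd\ell$ at $a$. The space of these functions therefore has dimension at most
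$$\binom{pd\ell+p}{p}\le(pd)^p\binom{\ell+p}{p}<\frac{\ell+p+1}{p+1}\binom{\ell+p}{p}=\binom{\ell+p+1}{p+1}.$$
The last number counts monomials of degree at most $\ell$ in $p+1$ variables. For each $j<k$, there is consequently a nonzero relation
$$P(x_2,\dots,x_p,z_j,z_k)=0\quad\text{on }\Lambda,\qquad\deg P\le\ell .$$

For $i=p,p-1,\dots,2$ in turn, divide the relation by the highest power of $x_i-a_i$ that divides it, and then set $x_i=a_i$. The division is legitimate because $x_1,\dots,x_p$ are coordinates on $\Lambda$. We obtain a nonzero relation of degree at most $\ell$ between $z_j$ and $z_k$ along the trajectory of $V$ through $a$.

**Step 2: Global relations.** Regard $V$ as a derivation of the field of fractions of analytic functions on $\Omega$. By Step 1, the Wronskian of the monomials of degree at most $\ell$ in $z_j,z_k$ vanishes near $x_0$. It therefore vanishes on $\Omega$.

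Apply Fact A and clear denominators. We obtain analytic maps $x\mapsto P^x_{jk}\in\mathbb R[s,t]_{\le\ell}$, none identically zero, such that
$$P^x_{jk}(z_j(x),z_k(x))=0\qquad(x\in\Omega).\tag{2}$$
Moreover, $V$ annihilates all ratios of coefficients of $P_{jk}$.

Apply Fact B, on a ball $\Omega'\supset B^n$, to the product over $j<k$ of the ideals generated by the coefficients of $P_{jk}$. In a local domain, a factor of a nonzero principal ideal is invertible, hence principal. So each projectivized map $[P_{jk}]\circ\pi$ extends analytically to $X$. Together they give an analytic map
$$\Psi:X\to\prod_{j<k}\mathbb P\big(\mathbb R[s,t]_{\le\ell}\big).$$

On a dense open set, $d\Psi$ annihilates the nonzero lift of $V$. Hence $\Psi$ has rank at most $n-1$ everywhere. By (2) and continuity, for every $y\in X$ the nonzero polynomials representing $\Psi(y)$ vanish at the corresponding pairs of coordinates of $z(\pi(y))$.

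**Step 3: A large connected fiber.** Put $\widetilde B=\pi^{-1}(B^n)$, a compact set. We claim that some connected component of some fiber of $\Psi|_{\widetilde B}$ has a $\pi$-image of diameter at least $1$. The argument follows the classical proof of Lebesgue's covering theorem.

Suppose the claim fails. Call a subset of $\widetilde B$ *small* if its $\pi$-image has diameter less than $1$. In a compact metric space, each component is the intersection of its clopen neighborhoods. So each fiber is a finite disjoint union of small compact sets. It therefore has a neighborhood in $\widetilde B$ that is a finite disjoint union of small open sets. By compactness, this neighborhood contains all nearby fibers.

We have thus covered $\Psi(\widetilde B)$ by open sets whose preimages split into finitely many disjoint small open sets. Refine this cover by Fact C, pull it back, and split the preimages. The result is a finite cover of $\widetilde B$ by nonempty small open sets $W_i$, with no point in more than $n$ of them.

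Let $\eta<1$ bound the diameters of the $\pi(W_i)$. Choose points $y_i\in\pi(W_i)$ and a subordinate partition of unity $\lambda_i$, and put
$$\pi':=\sum_i\lambda_iy_i .$$
Then $|\pi'-\pi|\le\eta$. Each value of $\pi'$ is a convex combination of at most $n$ of the $y_i$, so the image of $\pi'$ lies in finitely many hyperplanes.

Choose $y$ outside these hyperplanes, with $|y|<1-\eta$, in the open set over which $\pi$ is an isomorphism. The straight homotopy from $\pi$ to $\pi'$ avoids $y$ on $\pi^{-1}(\partial B^n)$. Hence the two maps have the same mod 2 degree at $y$ on $\pi^{-1}(\operatorname{int}B^n)$. This degree is $1$ for $\pi$ and $0$ for $\pi'$, a contradiction. The claim follows.

Consequently, there are a compact connected set $C\subset B^n$ of diameter at least $1$ and nonzero real polynomials $P_{jk}$ of degree at most $\ell$ with
$$P_{jk}(z_j(x),z_k(x))=0\qquad(x\in C,\ j<k).\tag{3}$$
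Neither bound depends on $g$.

**Step 4: Passage to the limit.** If the theorem fails, there are functions $g_\nu$ as above converging uniformly to $E_n$ on $B^n$. Normalize their polynomials in (3) to have unit coefficient norm. Along a subsequence, the polynomials converge and the sets $C$ converge in the Hausdorff metric. Thus (3) holds for $z=(x,E_n(x))$, with nonzero polynomials and a compact connected set $C$ of diameter at least $1$.

The equations $P_{jk}(z_j,z_k)=0$ define a real algebraic set of dimension at most one, since any two coordinates are algebraically dependent on it. Such a set is a finite union of points and analytic semialgebraic arcs. A compact connected subset with more than one point contains a subarc of one of these arcs. We therefore obtain real algebraic functions $x_1(t),\dots,x_n(t)$, not all constant, for which $\sum_ie^{x_i(t)}$ is algebraic.

The classical argument of Liouville rules this out. Collect the exponents that differ by constants, treating the algebraic value of the sum as a term with exponent $0$. This gives a relation
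$$\sum_ic_i(t)\,e^{y_i(t)}=0,$$
where the $c_i,y_i$ lie in a finite extension of $\mathbb C(t)$ and all differences $y_i-y_j$, $i\neq j$, are nonconstant. The relation is nontrivial, because each nonconstant exponent has a positive constant coefficient.

Take such a relation with the fewest nonzero terms, and normalize it so that $c_1=1$ and $y_1=0$. It has a second term, with $c_2\neq0$. Its derivative has fewer terms, so $c_2'+c_2y_2'=0$, that is,
$$dy_2=-dc_2/c_2 .$$
On the compact Riemann surface of the extension, the left side has a pole of order at least two because $y_2$ is nonconstant. The right side has only simple poles. This contradiction proves the theorem. ∎

## Appendix B. Geometric Structure of Features of Bounded Rank

We prove Theorem 11. Geometrically, a bottleneck is a local foliation by algebraic varieties, of bounded degree and codimension, on which the feature is constant.

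### B.1. From a Bottleneck to Bounded Rank

Choose $x_0$ in the open set of Definition 6, generic for the order $D$, and put $u_0=u(x_0)$. Let $\lambda$ be the row vector with $\lambda\,\partial_uQ(x_0,u_0)=(1,0,\dots,0)$. Consider the vectors $v\in\mathbb C^N$ for which both
$$Q(x_0+tv,u_0)\quad\text{and}\quad\lambda\,\partial_uQ(x_0+tv,u_0)$$
are independent of $t$. They form a cone defined by at most $2rD$ homogeneous equations.

For such $v$, uniqueness in the holomorphic implicit function theorem gives $u(x_0+tv)=u_0$ for small $t$. Multiplying the identity $\partial_xQ+\partial_uQ\,\partial_xu=0$ by $\lambda$, we get
$$\nabla f(x_0+tv)^\top=-\lambda\,\partial_xQ(x_0+tv,u_0).$$
The right side has degree less than $D$ in $t$, so $v\in Z_D(x_0)$. Hence $\rho_D(f)\le2rD$.

### B.2. From Bounded Rank to a Bottleneck

We may assume that $f$ is nonconstant and $\rho_d(f)=c$.

**Step 1: Complex leaves.** Take $x_0,U,v_0,\Gamma$ from Lemma 4, with $b_0:=x_0+v_0\in U$. Choose a $c$-dimensional subspace $S\subset\mathbb C^N$ on which $\partial_v\Gamma(x_0,v_0)$ is invertible. The implicit function theorem gives a holomorphic map $\beta$ to $b_0+S$ such that, for $x$ near $x_0$ and $b\in b_0+S$ near $b_0$,
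$$\beta(x)=b\iff b-x\in Z_d(x).$$

By Lemma 5, the last condition is symmetric in $x$ and $b$. Therefore
$$\beta(x)=b\iff G_d(b,x-b)=0 .$$
For fixed $b$, these are polynomial equations of degree at most $d$ in $x$. Again by Lemma 5, on this fiber $f$ equals its Taylor polynomial of degree $d$ at $b$.

**Step 2: Real leaves.** Put $\beta^*(x)=\overline{\beta(\bar x)}$ and $\Phi=(f,\beta,\beta^*)$. Near $x_0$, every fiber of $\Phi$ is the zero set of polynomials of degree at most $d$. Up to an affine change in the target, $\Phi$ is the complexification of the real map $(f,\operatorname{Re}\beta,\operatorname{Im}\beta)$, which has $2c+1$ components in affine coordinates on $b_0+S$.

Move to a nearby real point where $\nabla f\ne0$ and $\Phi$ has its maximal rank $s\le2c+1$. Choose $s$ of the real components with independent differentials, beginning with $f$, and call the resulting map $u$. By the constant rank theorem, $u$ and $\Phi$ have the same local complex fibers.

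Each fiber of $u$ is therefore an open piece of an irreducible component, of codimension $s$, of a variety defined in degrees at most $d$. This is also a component of the zero set of $s$ generic linear combinations of the defining equations. By Bézout's theorem, its degree is at most $D:=d^{2c+1}$.

**Step 3: Nondegenerate equations.** Split the coordinates as $x=(x',x'')$ with $x''\in\mathbb R^s$, so that the fibers are graphs $x''=\theta(x',u)$. Here $\theta$ is analytic on a connected product neighborhood.

Fix $k\le s$. Projecting a fiber to the coordinates $(x',x''_k)$ shows that, for each $u$, the monomials of degree at most $D$ in $(x',\theta_k(x',u))$ are linearly dependent as functions of $x'$. Their Taylor coefficients at a fixed $x'$ form a matrix with finitely many columns. Its entries are analytic in $u$, and it never has full column rank. Cramer's rule gives a kernel vector that is analytic in $u$ and not identically zero.

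Thus there is a nonzero $Q_k(x',x''_k,u)$, polynomial of degree at most $D$ in $(x',x_k'')$ and analytic in $u$, with
$$Q_k(x',\theta_k(x',u),u)\equiv0 .$$
Choose it of least degree in $x''_k$. This degree is positive, because $x'$ and $u$ are free variables. By minimality, $\partial Q_k/\partial x''_k$ does not vanish identically on $x''_k=\theta_k(x',u)$.

Put $Q=(Q_1,\dots,Q_s)$, and restrict to a nonempty open set where all $s$ of these derivatives are nonzero. There $Q(x,u(x))=0$, and $\partial_{x''}Q$ is diagonal and invertible. The identity $\partial_xQ=-\partial_uQ\,\partial_xu$ shows that $\partial_uQ$ is invertible as well. Since $u_1=f$, this is a $(2c+1,d^{2c+1})$-bottleneck. ∎
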